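\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\ud}{u^\dagger}
\DeclareMathOperator{\tr}{tr}

\title{Subsampled Ensemble Kalman Inversion on Segmented Images:\\ Optimal Rates and Sharp Thresholds without Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Segmenting an image makes the forward map of a parameter estimation problem non-differentiable, so the usual analysis of Ensemble Kalman Inversion (EKI) does not apply. We develop a convergence theory for subsampled EKI when $\|G(u)-G(v)\|^2$ is locally homogeneous of degree $p\in[1,2]$. This covers segmented images ($p=1$), cusps, and distance transforms ($p=2$). With random rotations of the ensemble, $d+1$ particles and a single pass through $N$ noisy pixels recover $d$ parameters with error $O(N^{-1/p})$. This rate is optimal among all estimators, and equals $N^{-1}$ for segmented images. We compute the exact amount of variance inflation that is needed, as a function of $p$, $d$ and the ensemble size. For $p<2$ we also show that the critical learning rate is of order $1/\log\log n$. At this order the EKI attains the best possible time-uniform error. At larger orders, and in particular for every constant learning rate, it almost surely fails to converge to the true parameter.
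\end{abstract}

\section{Introduction}
In image guided interventions, the mechanical parameters of an instrument have to be inferred from pictures of its shape. Hanu et al.\ \cite{source} proposed to do this for a guide wire by Ensemble Kalman Inversion (EKI), reading only part of the image at a time. Their forward operator simulates the wire, renders it, thresholds the picture and applies a distance transform. Their convergence analysis assumes a $C^2$ forward operator and strongly convex potentials. A thresholded pixel, however, is a discontinuous function of the parameters.

Increasing the resolution does not make a segmented image differentiable. Moving an edge by $\varepsilon$ changes the image by order $\sqrt\varepsilon$ in $L^2$, so linearisation becomes worse as the ensemble collapses. On the other hand, sharp edges are very informative: $N$ noisy pixels locate an edge to within order $N^{-1}$, compared with $N^{-1/2}$ in smooth models. We show that the EKI can extract this information, and we determine which inflation levels and learning rates allow it to do so.

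\subsection{Literature overview}
The EKI was introduced in \cite{ILS}, and its continuous-time limit was analysed in \cite{SS}. The long-time convergence results that we know for nonlinear problems, such as \cite{CT,W22}, linearise the forward map over the ensemble. Subsampling was analysed for linear maps in \cite{HLS} and considered for smooth nonlinear maps in \cite{source}. Recent work treats non-smooth regularisation \cite{W26} and removes the subspace property \cite{LLSW}, in both cases with convergence proofs for linear forward maps. We know of no earlier convergence rate for the EKI with a nowhere differentiable forward map. We use the variance inflation of \cite{W22} and the mean-preserving random rotations that are common in square-root filters \cite{SO}.

The rates $N^{-1/p}$ for models with jumps and cusps are classical for likelihood-based estimators \cite{IH}; see \cite{KT} for images. Online rules for threshold functions have been studied in statistical physics \cite{BSS,BRS}, using the explicit form of the model. The $\log\log n$ cost of time-uniform estimation is due to Farrell \cite{Fa}. Our Lemma~\ref{lem:info} follows the idea of Duchi and Haque \cite{DH} of accumulating testing errors over geometric scales, in a version for stopping times and almost every parameter. We also use the ODE method of stochastic approximation \cite{Be}. The limiting shape of the ensemble turns out to be Lewis' ellipsoid \cite{Le}, and our uniqueness argument for it is the contraction argument of \cite{CP}.

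\subsection{Contributions and outline}
Let $p\in[1,2]$ be the exponent in $\|G(u)-G(v)\|^2\asymp|u-v|^p$, and let $J>d$ be the ensemble size. The main results are the following.
\begin{itemize}
\item After a warm-up of fixed length, subsampled EKI has error $O(N^{-1/p})$ after $N$ pixels, with any prescribed probability less than one (Theorem~\ref{thm:main}). No convexity is needed, and the update rule does not involve $p$. No estimator has a better rate (Theorem~\ref{thm:lower}).
\item The true parameter is attracting if the inflation parameter $\rho$ exceeds
\begin{equation}\label{eq:rhoc}
\rho_c=1-\Big(\frac{2J}{J-1}\Big)^{1-p/2}\,\frac{p\,(J-1+p)}{p\,(J+1)+(2-p)\,d},
\end{equation}
and repelling if $\rho<\rho_c$ (Theorems~\ref{thm:local} and~\ref{thm:rho}). The choice $\rho=1/2$ exceeds $\rho_c$ for all $p$, $d$ and $J$.
\item A learning rate $\alpha/\log\log n$ with small $\alpha$ gives the optimal time-uniform error $(\log\log n/n)^{1/p}$. For $p<2$, any learning rate of larger order fails almost surely, for almost every true parameter (Theorem~\ref{thm:eta}).
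\end{itemize}
The convergence results concern the scheme with random rotations and a correctly specified model. Theorem~\ref{thm:eta} holds with or without rotations.

Section~\ref{sec:problem} describes the estimation problem. Section~\ref{sec:eki} introduces the scheme and analyses its averaged flow. Section~\ref{sec:sub} proves convergence, Section~\ref{sec:sharp} proves sharpness, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $|u|_\Sigma=|\Sigma^{-1/2}u|$, and $\preceq$ for the order on symmetric matrices. The letters $c,K$ denote positive constants that may change from line to line. They may depend on the model and on $d$, $J$ and $\rho$, but not on the step number. We set $\ell=J-1$ and $\gamma=1-\rho$.

\section{Parameter estimation problem}\label{sec:problem}
Let $(\mathcal X,\nu)$ be a probability space of image positions. A measurable function $g:\R^d\times\mathcal X\to\R^{N_b}$ with $|g|\le1$ predicts the pixel, or batch of pixels, at position $x$. We observe independent, identically distributed pairs $(x_n,y_n)_{n\ge0}$ with
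\[
x_n\sim\nu,\qquad |y_n|\le1,\qquad \E[y_n\mid x_n]=g(\ud,x_n),
\]
and wish to recover $\ud$. The forward map is $G(u)=g(u,\cdot)\in L^2(\nu)$. We define
\[
D(u,v)=\|G(u)-G(v)\|_{L^2(\nu)}^2,\qquad \Phi(u)=\tfrac12D(u,\ud).
\]
The following assumption replaces differentiability and is in force throughout.

\begin{assumption}\label{ass:rough}
There are $p\in[1,2]$ and an open set $U\ni\ud$ such that for every $u\in U$
\[
D(v,v')=\Psi_u(v-v')+o(|v-v'|^p)\qquad\text{as }v,v'\to u.
\]
Here $\Psi_u$ is continuous, positive away from $0$, and $\Psi_u(\lambda w)=|\lambda|^p\Psi_u(w)$ for $\lambda\in\R$.
\end{assumption}

Put $\Psi=\Psi_{\ud}$. The kernel $\Psi(v-v')$ is a limit of squared Hilbert space distances. By Schoenberg's theorem $e^{-\Psi}$ is therefore a characteristic function, and by homogeneity it belongs to a symmetric $p$-stable law. The spectral representation of such laws \cite[Chapter~2]{ST} gives a finite measure $\mu$ on the unit sphere with
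\begin{equation}\label{eq:levy}
\Psi(w)=\int|v\cdot w|^p\,\mu(\dd v).
\end{equation}
Since $\Psi$ is positive, the support of $\mu$ spans $\R^d$.

\subsection{Images as forward model}
Let $\nu$ be uniform on an open planar domain $\mathcal X$, which we take to be bounded and of area one.

\begin{example}[Segmented image, $p=1$]\label{ex:seg}
Let the object be $O(u)=\{x:f(u,x)\le0\}$. Assume that its boundary stays in a compact subset of $\mathcal X$, and that $f$ is continuous, and $C^1$ with $\nabla_xf\ne0$ near its zero set. A pixel has value $+1$ on the object and $-1$ outside, and is flipped with probability $q<1/2$. Then $g(u,x)=\pm(1-2q)$, and $D(v,v')$ is $4(1-2q)^2$ times the area of $O(v)\triangle O(v')$. Writing the boundary locally as a graph gives
\[
\Psi_u(w)=4(1-2q)^2\int_{\partial O(u)}\frac{|\nabla_uf\cdot w|}{|\nabla_xf|}\,\dd s .
\]
This is positive if no direction $w\neq0$ leaves the boundary unchanged to first order.
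\end{example}

\begin{example}[Distance transform, $p=2$]
Let $O(u)$ be a tube of fixed radius around an embedded curve that depends on $u$ in a $C^1$ way. Let $g(u,x)$ be a constant multiple of $\operatorname{dist}(x,O(u))$. This is locally Lipschitz in $u$, uniformly in $x$. It is strictly differentiable at $u$ whenever $x\notin\partial O(u)$ has a unique nearest point on the curve, hence for almost every $x$. Dominated convergence gives $\Psi_u(w)=\int|\nabla_ug\cdot w|^2\dd\nu$, which is positive if the partial derivatives are linearly independent.
\end{example}

Intermediate exponents come from cusps. For instance, a profile $(x-u)_+^\beta$ with $0<\beta<1/2$ has $p=1+2\beta$.

We use two further assumptions. The first is needed only to start far from $\ud$.

\begin{assumption}\label{ass:ray}
An ellipsoid $\mathcal B=\{|u-\ud|_\Sigma\le L\}$ is contained in $U$. The potential $\Phi$ is Lipschitz on a neighbourhood of $\mathcal B$, and almost everywhere on it
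\[
\nabla\Phi(u)\cdot(u-\ud)\ge c|u-\ud|^p,\qquad|\nabla\Phi(u)|\le K|u-\ud|^{p-1}.
\]
\end{assumption}

This says that the misfit increases along rays from $\ud$. Given Assumption~\ref{ass:rough}, it holds in particular when $\Phi$ is convex. The second assumption says that the data are noisy, and is needed only for lower bounds.

\begin{assumption}\label{ass:noise}
The law $Q_u$ of $(x_0,y_0)$ under the true parameter $u\in U$ is measurable in $u$, and $\chi^2(Q_u\|Q_v)\le K_0|u-v|^p$ for $u,v\in U$.
\end{assumption}

In Example~\ref{ex:seg} with $q>0$ we have $\chi^2(Q_u\|Q_v)=D(u,v)/(4q(1-q))$. So the assumption holds there once $U$ is replaced by a relatively compact open subset.

\section{Ensemble Kalman inversion}\label{sec:eki}
Consider $J>d$ particles $u^{(j)}$ with mean $m$, anomalies $e_j=u^{(j)}-m$ and positive definite covariance $C=\ell^{-1}\sum_je_je_j^\top$. Fix an inflation parameter $\rho\in[0,1]$ and deterministic learning rates $\eta_n\in(0,1/8]$. Step $n$ of the scheme has two parts.
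\begin{enumerate}
\item \emph{Rotation.} Replace $e_j$ by $\sum_kO_{jk}e_k$. The matrix $O$ is drawn independently from the Haar measure on the orthogonal matrices that fix $(1,\dots,1)^\top$. This leaves $m$ and $C$ unchanged.
\item \emph{Update.} With $g_j=g(u^{(j)},x_n)$, $\bar g=J^{-1}\sum_jg_j$ and $B=\ell^{-1}\sum_je_j(g_j-\bar g)^\top$, set
\begin{equation}\label{eq:update}
u^{(j)}\leftarrow u^{(j)}-\eta_nB\big[(1-\rho)(g_j-y_n)+\rho(\bar g-y_n)\big].
\end{equation}
\end{enumerate}
The update is one explicit Euler step per batch of the inflated flow of \cite{source,W22}, without the Tikhonov term. The learning rate is the time spent on a batch. We write $u_n^{(j)},m_n,C_n$ for the state after $n$ steps, and $\mathcal F_n$ for the $\sigma$-algebra generated by the data and rotations of these steps.

Let $r=\bar g-y_n$ and $V=\ell^{-1}\sum_j(g_j-\bar g)(g_j-\bar g)^\top$. Then
\begin{equation}\label{eq:moments}
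m_{n+1}=m_n-\eta_nBr,\qquad C_{n+1}=C_n-2\gamma\eta_nBB^\top+\gamma^2\eta_n^2BVB^\top .
\end{equation}
We have $|r|\le2$ and $\tr V\le2$, and $BB^\top\preceq(\tr V)C_n$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:sandwich}
\tfrac12C_n\preceq C_{n+1}\preceq C_n-\gamma\eta_nBB^\top .
\end{equation}

Our starting point is that, on average, the scheme sees $G$ only through distances. Let $\E'$ denote the average over $(x_n,y_n)$ for fixed particles. Polarisation and $\sum_je_j=0$ give
\begin{align}
\E'[Br]&=\frac1{2\ell}\sum_ke_k\Big(D(u^{(k)},\ud)-\frac1J\sum_jD(u^{(k)},u^{(j)})\Big),\label{eq:id1}\\
\E'[BB^\top]&=-\frac1{2\ell^2}\sum_{j,k}e_je_k^\top D(u^{(j)},u^{(k)}),\label{eq:id2}\\
\E'[\tr V]&=\frac1{2J\ell}\sum_{j,k}D(u^{(j)},u^{(k)}).\label{eq:id3}
\end{align}

\subsection{Convergence analysis of the averaged flow}
In this subsection we place the origin at $\ud$. For $C\succ0$ define
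\[
\sigma_v=|C^{1/2}v|,\qquad S=\int\sigma_v^p\,\mu(\dd v),\qquad w=C^{-1/2}m .
\]
Let $\pi$ be the law of the unit vector $\theta=C^{1/2}v/\sigma_v$ when $v$ has law $\sigma_v^p\mu(\dd v)/S$. The matrix $M=\int\theta\theta^\top\dd\pi$ is positive definite, has trace one, and is unchanged when $C$ is multiplied by a scalar.

\begin{lemma}\label{lem:avg}
Replace $D(u,v)$ by $\Psi(u-v)$ in \eqref{eq:id1} and \eqref{eq:id2}, and average over the rotation. The results are, respectively,
\[
S\,C^{1/2}\int\theta\,\varphi(\theta\cdot w)\,\dd\pi\qquad\text{and}\qquad S\,C^{1/2}(aM+bI)C^{1/2}.
\]
The function $\varphi$ and the constants $a>0$, $b\ge0$ depend only on $J$ and $p$. The function $\varphi$ is odd and Lipschitz, and it is positive and concave on $(0,\infty)$. Moreover,
\begin{equation}\label{eq:ratio}
\frac{\varphi'(0)}{a+db}=1-\rho_c .
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega_1,\dots,\omega_J\in\R^\ell$ be the image under a Haar orthogonal matrix of a regular simplex with $\omega_j\cdot\omega_k=\ell(\delta_{jk}-1/J)$. After the rotation, the vectors $C^{-1/2}e_j$ have the joint law of the first $d$ coordinates of the $\omega_j$. By \eqref{eq:levy} we may treat one direction $v$ at a time. With $\xi_j=\theta\cdot\omega_j$ we have $v\cdot u^{(j)}=\sigma_v(\theta\cdot w+\xi_j)$.

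The double sum in \eqref{eq:id1} has mean zero, by the symmetry $\omega\mapsto-\omega$. In the other sum, components orthogonal to $\theta$ have mean zero by reflection. This gives the first formula, with
\[
\varphi(z)=\frac J{2\ell}\E\big[\xi_1|z+\xi_1|^p\big]
=\frac J{4\ell}\E\Big[|\xi_1|\big(\big|z+|\xi_1|\big|^p-\big|z-|\xi_1|\big|^p\big)\Big].
\]
For $t>0$ and $1\le p\le2$, the function $z\mapsto(z+t)^p-|z-t|^p$ is positive and concave on $(0,\infty)$, with slope $2pt^{p-1}$ at $0$. The stated properties of $\varphi$ follow, and $\varphi'(0)=\frac{pJ}{2\ell}\E|\xi_1|^p$.

The symmetric $\ell\times\ell$ matrix $-\frac1{2\ell^2}\E\sum_{j,k}\omega_j\omega_k^\top|\xi_j-\xi_k|^p$ is invariant under orthogonal maps fixing $\theta$. It therefore equals $a\theta\theta^\top+bI$, which gives the second formula.

To compute the constants, let $X$ be uniform on the sphere of radius $\sqrt\ell$ in $\R^\ell$, and put $\kappa=2^{p/2-1}\E|X_1|^p$. The pair $(\xi_1-\xi_2,\xi_1+\xi_2)$ has the law of $(\sqrt2X_1,\sqrt{2(J-2)/J}\,X_2)$, with second entry $0$ if $J=2$. The moments of the beta distribution give
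\[
\E|X_1|^{p+2}=\frac{\ell(p+1)}{\ell+p}\E|X_1|^p,\qquad \E\big[|X_1|^pX_2^2\big]=\frac{\ell}{\ell+p}\E|X_1|^p .
\]
The trace of the matrix and its quadratic form at $\theta$ are thus
\[
a+\ell b=\kappa,\qquad a+b=-\frac J{2\ell}\E\big[\xi_1\xi_2|\xi_1-\xi_2|^p\big]=\kappa\,\frac{Jp+2}{2(\ell+p)} .
\]
Also $\xi_1$ has the law of $\sqrt{\ell/J}\,X_1$. We obtain
\[
a=\kappa\,\frac{p(J+1)}{2(\ell+p)},\qquad b=\kappa\,\frac{2-p}{2(\ell+p)},\qquad\varphi'(0)=\frac{p\kappa}2\Big(\frac{2J}\ell\Big)^{1-p/2}.
\]
(For $J=2$ only $a+b$ matters, and these values are a valid choice.) This proves \eqref{eq:ratio}.
\end{proof}

We will see that the spread at time $t$ is of order $t^{-1/p}$. After rescaling lengths by $t^{1/p}$ and passing to logarithmic time $\tau$, the averaged form of \eqref{eq:moments} is
\begin{equation}\label{eq:flow}
\dot m=\frac mp-S\,C^{1/2}\int\theta\,\varphi(\theta\cdot w)\,\dd\pi,\qquad
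\dot C=\frac{2C}p-2\gamma S\,C^{1/2}(aM+bI)C^{1/2}.
\end{equation}
Its vector field $F$ is locally Lipschitz on $\mathcal Z=\R^d\times\{C\succ0\}$. We denote its flow by $\phi_\tau$.

\begin{theorem}\label{thm:flow}
Let $0\le\rho<1$. The solutions of \eqref{eq:flow} exist for all $\tau\ge0$, and the following hold.
\begin{enumerate}
\item $C(\tau)$ converges to the unique positive definite solution $C_*$ of
\begin{equation}\label{eq:lewis}
C_*^{-1}=p\gamma(a+db)\int(v^\top C_*v)^{p/2-1}vv^\top\mu(\dd v).
\end{equation}
\item If $\rho>\rho_c$, then $Z_*=(0,C_*)$ is asymptotically stable. Its basin of attraction $\mathcal A$ is open and contains $(0,C)$ for every $C\succ0$. If $p=2$, then $\mathcal A=\mathcal Z$.
\item If $\rho<\rho_c$ and $m(0)\ne0$, then $|m(\tau)|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The second equation in \eqref{eq:flow} gives
\begin{equation}\label{eq:S}
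\dot S=S-p\gamma S^2(a\tr M^2+b),\qquad\frac{\dd}{\dd\tau}\log\det C=\frac{2d}p-2\gamma S(a+db).
\end{equation}
So the scale invariant function $\mathcal L(C)=\frac1p\log S-\frac1{2d}\log\det C$ satisfies
\[
\dot{\mathcal L}=-\gamma aS\,|M-I/d|^2 .
\]
As $1/d\le\tr M^2\le1$, the quantity $S$ stays in a compact subset of $(0,\infty)$. Positivity of $\Psi$ gives $S\asymp(\tr C)^{p/2}$, so $C$ is bounded. Since $\mathcal L$ does not increase, $\det C$ is bounded below. By LaSalle's principle, $C(\tau)$ approaches the set $\{M=I/d\}$.

This set is a single ray. Indeed, under the normalisation $S=d$ it is described by $C^{-1}=\int\sigma_v^{p-2}vv^\top\dd\mu$. Let $C,C'$ be two solutions, and let $\lambda$ be minimal with $C'\preceq\lambda C$. Then $\sigma_v^{p-2}\le\lambda^{1-p/2}(\sigma_v')^{p-2}$, which yields $C'\preceq\lambda^{1-p/2}C$. Hence $\lambda\le1$, and $C=C'$ by symmetry. Now \eqref{eq:S} gives $S\to d/(p\gamma(a+db))$, which proves the first claim.

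The function $\mathcal L$ has compact sublevel sets on $\{S=1\}$ and is minimal only on the ray. A solution starting near $C_*$ therefore keeps its shape close to that of $C_*$, and \eqref{eq:S} then keeps $S$ close to its limit. Thus $C_*$ is stable.

For the mean we compute
\begin{equation}\label{eq:w}
\frac{\dd}{\dd\tau}|w|^2=2S\Big(\gamma\,w^\top(aM+bI)w-\int(\theta\cdot w)\varphi(\theta\cdot w)\,\dd\pi\Big).
\end{equation}
In particular $w$ grows at most exponentially, so solutions are global. By concavity, the integral is at most $\varphi'(0)w^\top Mw$, and for $|w|\le R$ it is at least $R^{-1}\varphi(R)w^\top Mw$.

If $\rho>\rho_c$, then $\gamma(a+db)<\varphi'(0)$ by \eqref{eq:ratio}. The right side of \eqref{eq:w} is then at most $-c|w|^2$ near $Z_*$, which gives asymptotic stability. The set $\{m=0\}$ is invariant and hence lies in $\mathcal A$. For $p=2$ we have $a=1$, $b=0$ and $\varphi(z)=z$, so the right side equals $-2\rho S\,w^\top Mw$ everywhere.

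If $\rho<\rho_c$, the right side is at least $c|w|^2$ for all $w$ once $C$ is close to $C_*$. By uniqueness of solutions $w$ never vanishes, and so $|w|\to\infty$.
\end{proof}

Since $d\le\ell$, the last denominator in \eqref{eq:rhoc} is at most $2(\ell+p)$. Thus $1-\rho_c\ge p2^{-p/2}\ge2^{-1/2}$, and every $\rho\in[0.3,1)$ exceeds $\rho_c$. For a segmented image with $d=2$ and $J=3$, the sizes used in \cite{source}, we find $\rho_c=1-\sqrt3/2$. For $p=1$ and $d=2$, the uninflated choice $\rho=0$ exceeds $\rho_c$ exactly when $J\ge6$.

\section{Subsampling in EKI}\label{sec:sub}
We now return to the random scheme. Let $h\le1$ be the scale of the initial ensemble, and set
\[
t_n=h^{-p}+\sum_{i<n}\eta_i,\qquad\tau_n=\log\frac{t_n}{t_0},\qquad Z_n=\big(t_n^{1/p}(m_n-\ud),\,t_n^{2/p}C_n\big).
\]
On a segmented image most steps leave $m_n$ and $C_n$ unchanged, because all particles predict the same pixel. Only about $1/\eta_n$ pixels per unit of $\tau$ separate the particles. This explains the form of the probability in the next lemma.

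\subsection{Local convergence}

\begin{lemma}\label{lem:track}
Let $\rho<1$, let $\mathcal K\subset\mathcal Z$ be compact, and let $T,\varepsilon>0$. There are $t_*,c,K>0$ with the following property. Suppose that $n<n'$, $t_n\ge t_*$ and $\tau_{n'}-\tau_n\le T$, and put $\bar\eta=\max_{n\le i<n'}\eta_i$. Then on the event $\{Z_n\in\mathcal K\}$,
\[
\PP\Big(\max_{n\le i\le n'}|Z_i-\phi_{\tau_i-\tau_n}(Z_n)|>\varepsilon\ \Big|\ \mathcal F_n\Big)\le Ke^{-c/\bar\eta}.
\]
\end{lemma}

\begin{proof}
Decrease $\varepsilon$ so that the closed $\varepsilon$-neighbourhood $\mathcal K_1$ of $\bigcup_{0\le\tau\le T}\phi_\tau(\mathcal K)$ lies in $\mathcal Z$. Stop the process when its distance from the flow first exceeds $\varepsilon$. Before that time $Z_i\in\mathcal K_1$, so the rotated particles lie within $K_1t_i^{-1/p}$ of $\ud$ for some constant $K_1$. By Assumption~\ref{ass:rough},
\begin{equation}\label{eq:mod}
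\varpi(t):=\sup\big\{t\,|D(u,v)-\Psi(u-v)|:\ |u-\ud|,|v-\ud|\le K_1t^{-1/p}\big\}\longrightarrow0\quad(t\to\infty).
\end{equation}

Put $\tilde B=t_i^{1/p}B$. Then $|\tilde B|^2\le K\tr V\le K$, and \eqref{eq:id3} gives $\E[|\tilde B|^2\mid\mathcal F_i]\le K/t_i$. By \eqref{eq:id1}, \eqref{eq:id2} and homogeneity, the conditional means of $t_i\tilde Br$ and $t_i\tilde B\tilde B^\top$ equal the expressions of Lemma~\ref{lem:avg} at $Z_i$, up to $O(\varpi(t_i))$. Let $\lambda_i=\tau_{i+1}-\tau_i=(\eta_i/t_i)(1+O(\eta_i))$. Then \eqref{eq:moments} becomes
\[
Z_{i+1}=Z_i+\lambda_i\big(F(Z_i)+O(\varpi(t_i)+\eta_i)\big)+\zeta_i ,
\]
where the $\zeta_i$ are martingale differences with
\[
|\zeta_i|\le K\eta_i,\qquad\E[|\zeta_i|^2\mid\mathcal F_i]\le K\eta_i\lambda_i .
\]

Freedman's inequality \cite{Fr} concerns a real martingale that starts at $0$, has increments bounded by $R$, and has total conditional variance at most $v$. It states that the maximum modulus exceeds $z$ with probability at most $2\exp(-z^2/(2v+2Rz))$. Here $R\le K\bar\eta$ and $v\le KT\bar\eta$. Applying it to each coordinate, we see that for fixed $z>0$ all partial sums of the stopped $\zeta_i$ are bounded by $z$, except with probability $Ke^{-c/\bar\eta}$.

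The flow satisfies the same recursion without $\zeta_i$ and with errors $O(\lambda_i^2)$. By the discrete Gronwall inequality, the distance up to and including the stopping time is at most
\[
Ke^{KT}\Big(z+T\bar\eta+T\sup_{t\ge t_*}\varpi(t)\Big).
\]
This is less than $\varepsilon$ if $z$ and $\bar\eta$ are small and $t_*$ is large. When $\bar\eta$ is not small, the claim holds after increasing $K$.
\end{proof}

Let $\bar\eta_k=\sup\{\eta_n:k\le\tau_n<k+1\}$ for $k\ge0$. Values of $k$ for which this set is empty are omitted from sums.

\begin{theorem}\label{thm:local}
Let $\rho\in[0,1)$ with $\rho>\rho_c$, and let $\mathcal K\subset\mathcal A$ be compact. There are $h_0,c,K>0$ such that the following holds for $h\le h_0$, $Z_0\in\mathcal K$ and every finite or infinite sequence of learning rates. On an event of probability at least
\[
1-K\sum_{k\ge0}e^{-c/\bar\eta_k},
\]
we have for all $n$
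\[
\max_j|u_n^{(j)}-\ud|\le Kt_n^{-1/p},\qquad c\,t_n^{-2/p}I\preceq C_n\preceq Kt_n^{-2/p}I .
\]
If in addition $t_n\to\infty$ and $\bar\eta_k\log k\to0$, then almost surely on this event
\[
t_n^{1/p}(m_n-\ud)\to0,\qquad t_n^{2/p}C_n\to C_* .
\]
\end{theorem}

\begin{proof}
An asymptotically stable equilibrium attracts compact subsets of its basin uniformly. Enlarge $\mathcal K$ so that it contains a neighbourhood of $Z_*$. Choose $\varepsilon$ so small that $\mathcal K$ contains the closed $2\varepsilon$-ball around $Z_*$, and that the closed $\varepsilon$-neighbourhood $\mathcal K'$ of $\bigcup_{\tau\ge0}\phi_\tau(\mathcal K)$ is a compact subset of $\mathcal A$. Choose an integer $T\ge2$ such that $\phi_\tau(\mathcal K)$ is within $\varepsilon$ of $Z_*$ for $\tau\ge T-1$.

Let $n_i$ be the first index with $\tau_{n_i}\ge iT$. The block from $n_i$ to $n_{i+1}$ has length between $T-1$ and $T+1$ in the time $\tau$. Suppose that $Z_{n_i}\in\mathcal K$ and that the process follows the flow within $\varepsilon$ on this block. Then it stays in $\mathcal K'$, and $Z_{n_{i+1}}\in\mathcal K$. For small $h_0$, Lemma~\ref{lem:track} bounds the conditional probability of the contrary by $K\sum_{iT\le k<(i+1)T}e^{-c/\bar\eta_k}$. An incomplete last block is treated in the same way. Summing over $i$ shows that $Z_n\in\mathcal K'$ for all $n$ with the stated probability. This gives the bounds, because $|e_j|^2\le\ell\tr C$.

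For the last claim fix $\varepsilon'>0$, and choose $T$ anew so that $\phi_\tau(\mathcal K')$ is within $\varepsilon'$ of $Z_*$ for $\tau\ge T-1$. Apply Lemma~\ref{lem:track} with $\mathcal K'$ and $\varepsilon'$ between $n_i$ and $n_{i+2}$, for all large $i$. The failure probabilities are summable, since $\bar\eta_k\log k\to0$. By the Borel--Cantelli lemma, $\limsup_n|Z_n-Z_*|\le2\varepsilon'$ almost surely on our event.
\end{proof}

\subsection{Convergence from a distant starting point}
For $\rho=1$ the covariance is constant, by \eqref{eq:moments}. By a \emph{warm-up} we mean a fixed finite number of steps with $\rho=1$ and a constant learning rate.

\begin{lemma}\label{lem:warm}
Let Assumption~\ref{ass:ray} hold, let $|m_0-\ud|_\Sigma<L$, and let $\varepsilon,\delta>0$. For every sufficiently small $h$ there is a warm-up which, started with mean $m_0$ and covariance $h^2\Sigma$, ends with $|m-\ud|_\Sigma\le2\varepsilon h$ with probability at least $1-\delta$.
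\end{lemma}

\begin{proof}
Take $\ud=0$. Let $H(m)$ be the average of \eqref{eq:id1} over the rotation, at covariance $h^2\Sigma$. We first show that for small $h$
\begin{equation}\label{eq:drift}
\inf\big\{m^\top\Sigma^{-1}H(m):\ \varepsilon h\le|m|_\Sigma\le L\big\}>0 .
\end{equation}
The double sum in \eqref{eq:id1} contributes $o(h^{1+p})$ to $H$, uniformly on $\mathcal B$. Indeed, suppose that $h\to0$ and $m\to u\in\mathcal B$. Then $D$ may be replaced by $\Psi_u$ up to $o(h^p)$, and the resulting expression is odd in the anomalies. Uniformity follows from compactness.

The remaining term is $\frac J\ell\E[e_1\Phi(m+e_1)]$. The vector $h^{-1}\Sigma^{-1/2}e_1$ is bounded and isotropic, with covariance $\frac\ell JI$. We condition on its length and apply the divergence theorem, as is usual in derivative-free optimisation. The term then equals $h^2\Sigma\,\E\nabla\Phi(m+hY)$, where $Y$ is a bounded random vector with a density that does not depend on $h$. For a large constant $R$ and $Rh\le|m|_\Sigma\le L$, Assumption~\ref{ass:ray} now gives
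\[
m^\top\Sigma^{-1}H(m)\ge h^2\big(c|m|^p-Kh|m|^{p-1}-o(h^{p-1})|m|\big)>0 .
\]
For $\varepsilon h\le|m|_\Sigma\le Rh$, Lemma~\ref{lem:avg} and Assumption~\ref{ass:rough} give
\[
m^\top\Sigma^{-1}H(m)=h^{2+p}\Big(S\int(\theta\cdot w)\varphi(\theta\cdot w)\,\dd\pi+o(1)\Big)>0,
\]
where $S$ and $\pi$ belong to $\Sigma$, and $w=\Sigma^{-1/2}m/h$. Since $H$ is continuous, \eqref{eq:drift} follows.

Now fix $h$, and let $W(m)=(|m|_\Sigma^2-\varepsilon^2h^2)_+^q$ with $q\ge2$. Constants may depend on $h$ and $q$ from here on. By \eqref{eq:drift} and Taylor's formula,
\[
\E[W(m_{n+1})\mid\mathcal F_n]\le(1-c\eta)W(m_n)+K\eta^2\qquad\text{if }m_n\in\mathcal B .
\]
Run $\lceil T/\eta\rceil$ steps. By optional stopping, the mean leaves $\mathcal B$ with probability at most $(|m_0|_\Sigma/L)^{2q}+K(T+1)\eta$. On the event that it does not leave, the final value of $W$ has expectation at most $e^{-cT}W(m_0)+K\eta$. Choose $q$ large, then $T$ large, then $\eta$ small, and apply Markov's inequality.
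\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:rough} and~\ref{ass:ray} hold. Let $J>d$ and $\delta>0$, and let $\rho\in[0,1)$ satisfy $\rho>\rho_c$, for instance $\rho=1/2$. Start with any mean in the interior of $\mathcal B$ and with covariance $h^2\Sigma$, where $h$ is sufficiently small. There are a warm-up and constants $\alpha,K>0$ such that the following hold, with steps counted from the end of the warm-up.
\begin{enumerate}
\item For every $N\ge1$, the learning rates $\eta_n=\alpha(n+1)/N$, $0\le n<N$, give
\[
\PP\Big(\max_j|u_N^{(j)}-\ud|\le KN^{-1/p}\Big)\ge1-\delta .
\]
\item The learning rates $\eta_n=\alpha/\log\log(n+16)$ give
\[
\PP\Big(\max_j|u_n^{(j)}-\ud|\le K\Big(\frac{\log\log(n+16)}n\Big)^{1/p}\text{ for all }n\ge1\Big)\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:flow}, the set $\mathcal K=\{|m|_\Sigma\le2\varepsilon\}\times\{\Sigma\}$ lies in $\mathcal A$ for some $\varepsilon>0$. Lemma~\ref{lem:warm} gives $Z_0\in\mathcal K$ with probability at least $1-\delta/2$. In the first case $t_N\ge\alpha N/2$, and in the second $t_n\ge\alpha n/\log\log(n+16)$. By Theorem~\ref{thm:local}, it remains to show that $\sum_ke^{-c/\bar\eta_k}\to0$ as $\alpha\to0$, uniformly in $N$.

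In the first case $t_n-t_0=\alpha n(n+1)/(2N)$. Suppose that $n\ge1$ and $\lfloor\tau_n\rfloor=\lfloor\tau_{N-1}\rfloor-i$ with $i\ge1$. Then $t_n\le e^{1-i}t_{N-1}$, and so $n(n+1)\le e^{1-i}N^2$. This gives $\eta_n\le3\alpha e^{-i/2}$, which also holds for $i=0$. Treating $n=0$ separately, we bound the sum by
\[
e^{-c/\alpha}+\sum_{i\ge0}\exp\big(-ce^{i/2}/(3\alpha)\big).
\]
In the second case $\tau_n\ge k$ implies $n\ge t_n-t_0\ge e^k-1$. The sum is then at most $\sum_{k\ge0}\max(k,2)^{-c/\alpha}$. Both bounds tend to $0$ with $\alpha$.
\end{proof}

Note that the first schedule is increasing. The ensemble has to pass through about $\log N$ scales without losing $\ud$, and small steps on the early scales cost few pixels.

The result is stable under small changes of the model. This lets us treat images of finite resolution, whose forward map is piecewise constant.

\begin{corollary}\label{cor:robust}
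In Theorem~\ref{thm:main}, the choices of $h$, the warm-up, $\alpha$ and $K$ can be made so that the following hold.
\begin{enumerate}
\item They work for all true parameters in a neighbourhood of $\ud$.
\item Suppose that the scheme and the data use a model $G^\Delta$, bounded by $1$, with $\|G^\Delta(u)-G(u)\|^2\le K_2\Delta^p$ on a neighbourhood of $\mathcal B$. Then for small $\Delta$, part 1 of Theorem~\ref{thm:main} holds for all $N\le c\Delta^{-p}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses $D$ in only two ways. It needs the strict inequality \eqref{eq:drift}, and it needs the numbers $\varpi(t_n)$ in \eqref{eq:mod} to lie below a fixed constant. For fixed $h$, the infimum in \eqref{eq:drift} changes by $o(1)$ under either perturbation. For the first claim, keep $\Psi=\Psi_{\ud}$ and centre \eqref{eq:mod} at the new true parameter. By Assumption~\ref{ass:rough}, $\varpi(t)$ is small if this parameter is close to $\ud$ and $t$ is large. For the second claim, $\varpi(t)$ increases by at most $K((t\Delta^p)^{1/2}+t\Delta^p)$, and $t_N\le h^{-p}+N$.
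\end{proof}

Evaluating Example~\ref{ex:seg} at the centres of $N_{\rm obs}\asymp\Delta^{-2}$ pixels of width $\Delta$ gives such a model. The EKI therefore reaches an error of the order of one pixel after only $O(\sqrt{N_{\rm obs}})$ independent noisy pixel readings.

\section{Sharpness of the results}\label{sec:sharp}
\subsection{The critical inflation}
For $p=2$ and $\rho\in(0,1)$, the averaged flow converges from every starting point. For $p<2$ the ensemble collapses too quickly for that. Let $s_n=(\tr C_n)^{1/2}$. The next lemma shows that the ensemble is unlikely to recover once $\ud$ is many spreads away.

\begin{lemma}\label{lem:reach}
Let $p<2$ and $\rho<1$, and run the scheme with or without rotations. There are $r_0,K>0$ such that on the event $\{s_n\le|m_n-\ud|\le r_0\}$,
\[
\PP\big(\lim_im_i=\ud\mid\mathcal F_n\big)\le K\Big(\frac{s_n}{|m_n-\ud|}\Big)^{1-p/2}.
\]
\end{lemma}

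\begin{proof}
We claim that there is $r_1>0$ such that every ensemble within distance $r_1$ of $\ud$ satisfies
\begin{equation}\label{eq:B}
c\,s^{2+p}\le\E'|B|^2\le Ks^{2+p},\qquad s^2=\tr C .
\end{equation}
From $|z|^p=c_p\int_0^\infty(1-\cos\lambda z)\lambda^{-1-p}\dd\lambda$ and \eqref{eq:levy} we get
\[
-\sum_{j,k}(e_j\cdot e_k)\Psi(e_j-e_k)=c_p\int\!\!\int_0^\infty\Big|\sum_je_j\exp(\mathrm i\lambda\,v\cdot e_j)\Big|^2\frac{\dd\lambda}{\lambda^{1+p}}\,\mu(\dd v).
\]
The inner sum has derivative $\mathrm i\ell Cv$ at $\lambda=0$, so the expression is positive whenever $C\ne0$. It is continuous and homogeneous of degree $2+p$ in the anomalies, hence comparable to $s^{2+p}$. Together with \eqref{eq:id2} and Assumption~\ref{ass:rough}, this proves \eqref{eq:B}.

Put $A=|m_n-\ud|$, and let $N$ be the first $i\ge n$ with $|m_i-m_n|>A/2$. The spread does not increase. So for $n\le i<N$ all particles lie within $(3/2+\sqrt\ell)A$ of $\ud$, which is at most $r_1$ if $r_0$ is small. For $0<\beta\le2$, concavity together with \eqref{eq:sandwich} and \eqref{eq:B} gives $\E[s_{i+1}^\beta\mid\mathcal F_i]\le s_i^\beta-c\eta_is_i^{\beta+p}$. Therefore
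\begin{equation}\label{eq:sum}
\E\Big[\sum_{n\le i<N}\eta_is_i^{\beta+p}\ \Big|\ \mathcal F_n\Big]\le Ks_n^\beta .
\end{equation}
By Cauchy--Schwarz in $L^2(\nu)$,
\[
|\E'[Br]|\le(\E'|B|^2)^{1/2}\max_jD(u^{(j)},\ud)^{1/2}\le Ks_i^{1+p/2}A^{p/2},
\]
and $\E'|Br|^2\le Ks_i^{2+p}$. We bound the drift of $m_i$ by \eqref{eq:sum} with $\beta=1-p/2$. We bound its martingale part by Doob's inequality and \eqref{eq:sum} with $\beta=2$. This gives
\[
\E\Big[\sup_{n\le i\le N}|m_i-m_n|\ \Big|\ \mathcal F_n\Big]\le K\big(s_n^{1-p/2}A^{p/2}+s_n\big).
\]
Convergence to $\ud$ requires $N<\infty$, so Markov's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:rho}
Let $0\le\rho<\rho_c$, $m\ne0$, $C\succ0$ and $\delta>0$. Start the scheme with mean $\ud+hm$ and covariance $h^2C$, and let $\sum_n\eta_n=\infty$. If $h$ and $\sup_n\eta_n$ are sufficiently small, then $\PP(m_n\to\ud)\le\delta$.
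\end{theorem}

\begin{proof}
Since $\rho_c>0$, we have $p<2$. Fix $R>1$. By Theorem~\ref{thm:flow}, there is $T$ such that the solution of \eqref{eq:flow} starting at $(m,C)$ satisfies $|m(\tau)|\ge2R(\tr C(\tau))^{1/2}$ for $\tau\ge T$. Let $n$ be the first index with $\tau_n\ge T$. For small $h$ and small learning rates, Lemma~\ref{lem:track} gives $Rs_n\le|m_n-\ud|\le r_0$ with probability at least $1-\delta/2$. Lemma~\ref{lem:reach} now gives the claim, provided $R$ was chosen large enough.
\end{proof}

For $\rho>\rho_c$ and small $m$, Theorem~\ref{thm:local} shows that the same initialisation succeeds with probability at least $1-\delta$, for example with $\eta_n=\alpha/\log\log(n+16)$. So \eqref{eq:rhoc} is the exact threshold.

\subsection{Optimal rates and the critical learning rate}
We now suppose that Assumption~\ref{ass:noise} holds, and write $\PP_u$ for the law under the true parameter $u$. Estimators may use additional randomness whose law does not depend on $u$. For $E\in\mathcal F_N$, Cauchy--Schwarz gives $\PP_u(E)^2\le\PP_v(E)(1+\chi^2(Q_u\|Q_v))^N$, and thus
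\begin{equation}\label{eq:change}
\PP_v(E)\ge\PP_u(E)^2\exp(-K_0N|u-v|^p).
\end{equation}
Put $\varepsilon_k=4^{-k}$, $c_0=1/(4^pK_0)$ and $N_k=\lfloor c_0\varepsilon_k^{-p}\log k\rfloor$. Then
\begin{equation}\label{eq:Nk}
N_k/\log\log N_k\sim c_0\varepsilon_k^{-p}.
\end{equation}

\begin{lemma}\label{lem:info}
Let $n_1\le n_2\le\dots$ be stopping times, and let $\hat u_k$ be $\mathcal F_{n_k}$-measurable estimators. Fix $k_0\ge1$, and define
\[
E_k(u)=\{n_k\le N_k,\ |\hat u_i-u|\le\varepsilon_i\text{ for }k_0\le i\le k\}.
\]
Then $\liminf_k\PP_u(E_k(u))=0$ for Lebesgue-almost every $u\in U$.
\end{lemma}

\begin{proof}
For fixed $v$, the events
\[
E_k'(v)=\{n_k<\infty,\ |\hat u_i-v|\le2\varepsilon_i\text{ for }k_0\le i<k,\ |\hat u_k-v|>2\varepsilon_k\},\qquad k\ge k_0,
\]
are disjoint. Fix a unit vector $z$, and let $v=u+4\varepsilon_kz$. Since $4\varepsilon_k\le\varepsilon_i$ for $i<k$, we have $E_k(u)\subset E_k'(v)$. Moreover $E_k(u)\in\mathcal F_{N_k}$, so \eqref{eq:change} gives $\PP_v(E'_k(v))\ge\PP_u(E_k(u))^2/k$.

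Let $U'\subset U''\subset U$ be concentric balls with different radii. For $k_1$ large enough, translation invariance of Lebesgue measure gives
\[
\int_{U'}\sum_{k\ge k_1}\frac{\PP_u(E_k(u))^2}k\,\dd u\le\int_{U''}\sum_{k\ge k_1}\PP_v(E_k'(v))\,\dd v\le\operatorname{vol}(U'').
\]
The series on the left thus converges for almost every $u$. The claim follows because $\sum_k1/k=\infty$.
\end{proof}

The next theorem shows that neither rate in Theorem~\ref{thm:main} can be improved. Its first part is Le Cam's classical two-point bound, and is matched by part 1 of Corollary~\ref{cor:robust}.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:noise} hold, and let $\tilde u_n$ be any $\mathcal F_n$-measurable estimators.
\begin{enumerate}
\item There is $c>0$ such that $\sup_{u\in U'}\PP_u(|\tilde u_N-u|>cN^{-1/p})\ge1/3$ for every ball $U'\subset U$ and all large $N$.
\item For almost every $u\in U$, we have $\PP_u$-almost surely
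\[
\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/p}|\tilde u_n-u|\ge c_0^{1/p}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $c$ with $\exp(-K_0(3c)^p)\ge3/4$, and $u,v\in U'$ at distance $3cN^{-1/p}$. If the event $\{|\tilde u_N-u|\le cN^{-1/p}\}$ has $\PP_u$-probability at least $2/3$, then it has $\PP_v$-probability at least $1/3$ by \eqref{eq:change}. This proves the first claim.

For the second, take $n_k=N_k$ and $\hat u_k=\tilde u_{N_k}$. By \eqref{eq:Nk}, the event that the claim fails is contained in the union over $k_0$ of $\bigcap_{k\ge k_0}E_k(u)$. By Lemma~\ref{lem:info}, each of these events is $\PP_u$-null for almost every $u$.
\end{proof}

The same lemma limits the learning rate. If the ensemble converges to $\ud$, its error is eventually bounded by a multiple of its spread. A large learning rate makes the spread smaller than the data can justify.

\begin{theorem}\label{thm:eta}
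Let $p<2$ and $\rho\in[0,1)$, and let Assumptions~\ref{ass:rough} and~\ref{ass:noise} hold. Run the scheme from any fixed initial ensemble, with or without rotations. Suppose that
\[
\frac{\log\log n}n\sum_{i<n}\eta_i\longrightarrow\infty,
\]
as is the case when $\eta_n\log\log n\to\infty$. Then for almost every true parameter $u\in U$,
\[
\PP_u\big(u_n^{(j)}\to u\text{ for all }j\big)=0 .
\]
\end{theorem}

\begin{proof}
Let $\mathcal S_u$ be the event in question. By L\'evy's zero--one law, $\PP_u(\mathcal S_u\mid\mathcal F_n)\to1$ almost surely on $\mathcal S_u$. Lemma~\ref{lem:reach} then gives an integer $R$, depending on $u$, such that almost surely on $\mathcal S_u$ we have $|m_n-u|\le Rs_n$ for all large $n$.

For integers $R$ and $k_0$ define
\[
n_k=\inf\{n:Rs_n\le\varepsilon_k\},\qquad\hat u_k=m_{n_k},\qquad
\mathcal S_u^{R,k_0}=\mathcal S_u\cap\{|\hat u_k-u|\le\varepsilon_k\text{ for all }k\ge k_0\}.
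\]
On $\mathcal S_u$ the $n_k$ are finite, and they tend to infinity because $s_n>0$ by \eqref{eq:sandwich}. So the events $\mathcal S_u^{R,k_0}$ cover $\mathcal S_u$ up to a null set, and we may fix $R$ and $k_0$. Then $n_k$ and $\hat u_k$ do not depend on $u$. We claim that
\begin{equation}\label{eq:fast}
\PP_u\big(\mathcal S_u\cap\{n_k>N_k\}\big)\longrightarrow0\qquad(k\to\infty).
\end{equation}
This implies $\PP_u(\mathcal S_u^{R,k_0})\le\liminf_k\PP_u(E_k(u))$, and Lemma~\ref{lem:info} then proves the theorem.

To prove \eqref{eq:fast}, fix $n'$. Let $T_k$ be the first $n\ge n'$ at which $Rs_n\le\varepsilon_k$ or $|m_n-u|+\sqrt\ell s_n>r_1$, with $r_1$ as in \eqref{eq:B}. For $n'\le n<T_k$, convexity together with \eqref{eq:sandwich} and \eqref{eq:B} gives
\[
\E_u[s_{n+1}^{-p}\mid\mathcal F_n]\ge s_n^{-p}+c\eta_n .
\]
Since $s_{n+1}^2\ge s_n^2/2$, the total increase of $s_n^{-p}$ between $n'$ and $T_k$ is at most $2R^p\varepsilon_k^{-p}$. By optional stopping,
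\[
\PP_u(T_k>N_k)\le\frac{2R^p\varepsilon_k^{-p}}{c\sum_{n'\le i<N_k}\eta_i}.
\]
This tends to $0$ by \eqref{eq:Nk} and the hypothesis. On $\mathcal S_u\cap\{n_k>N_k\}$, either $T_k>N_k$, or $|m_n-u|+\sqrt\ell s_n>r_1$ for some $n\ge n'$. The probability that the latter happens on $\mathcal S_u$ tends to $0$ as $n'\to\infty$. This proves \eqref{eq:fast}.
\end{proof}

\section{Conclusions}\label{sec:concl}
Subsampled EKI with random rotations does not need a differentiable forward map. Its averaged dynamics depend only on distances between predicted images, and the ensemble collapses at the rate that these distances dictate. On segmented images this yields the optimal error $N^{-1}$ in one pass with $d+1$ particles. Compared with smooth maps, the ensemble has a limited range, the inflation must exceed $\rho_c$, and the learning rate must decay on average, though only like $1/\log\log n$.

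Several questions remain open. We have not proved convergence without rotations, nor treated the borderline case $\rho=\rho_c$. The constants in the error bounds and the length of the warm-up are not explicit. Model error, which is visible in the experiments of \cite{source}, changes the behaviour of $\Phi$ near its minimum and needs a separate analysis.

\end{document}
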